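# Pivoting vs. orthogonalization in extrapolation and projection methods for linear systems of equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Modified minimal polynomial extrapolation with pivoting, and its minimizing companion CMRH, are compared in exact arithmetic with reduced rank extrapolation (equivalently, GMRES) on the shifted systems $(C-zI)y=u$. It is proved, for every matrix and right hand side, that the factor $2^k$ which pivoting introduces into the error bounds can be replaced by $(m+1)^{k/m}$, for all $z$ in a bounded set outside $m-1$ discs of radius $\delta$. For fixed $m$, the price is a delay of $m-1$ steps and a factor polynomial in $k$, $1/\delta$, and the dimension. For bounded operators on normed spaces, with norming functionals as pivots, CMRH therefore has the optimal convergence factor for all $z$ outside a set of Hausdorff dimension zero. A variant of CMRH that uses the same basis obeys a similar bound for every nonsingular matrix, without exceptions. Exceptional shifts do occur. Every nonsingular real system of order $N$ whose relative GMRES residuals stay above $0.92^k$ for $k<N$ is orthogonally similar to one on which CMRH gains at most one per cent in $N-\log_2N-O(1)$ steps. The same failure occurs for symmetric positive definite matrices with condition number below 576.

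**Keywords:** Vector extrapolation, Krylov subspace methods, modified minimal polynomial extrapolation, Hessenberg process, CMRH, partial pivoting, shifted systems.

## 1. Introduction

The aim of this work is to determine how much speed of convergence is lost when orthogonalization is replaced by elimination with pivoting in a Krylov subspace method.

Sidi [16] showed that, on linearly generated sequences, minimal polynomial extrapolation (MPE) is equivalent to the Arnoldi method, and reduced rank extrapolation (RRE) to GMRES [12]. He gave error bounds for both. He also showed that the modified minimal polynomial extrapolation (MMPE) of Brezinski [2], Pugachev [11], and Sidi, Ford, and Smith [18] is a Krylov subspace method, and pointed out that it makes sense in any normed space. No error bound for MMPE is given in [16].

MMPE depends on a choice of linear functionals. Jbilou and Sadok [9] take these to be the coordinates selected by partial pivoting, and MMPE then becomes the Hessenberg method. The associated minimizing method is the CMRH of Sadok [14]. Neither needs inner products, a feature that has recently attracted attention in inverse problems [3,13]. For a survey see Jbilou [8].

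CMRH is usually observed to converge almost like GMRES. The comparisons known to us, those of Sadok [14] and Sadok and Szyld [15], involve the conditioning of the basis produced by pivoting. In advance, this is bounded only by a quantity of order $2^k$ at step $k$. Geometric convergence is thus guaranteed only when the convergence factor of GMRES is below $\frac12$. For hermitian positive definite matrices this means a condition number below 9.

Convergence curves and eigenvalues can be prescribed for GMRES [6] and for more general methods [4]. Those constructions do not control the departure from normality, and so do not decide whether CMRH can fail on a well behaved matrix. The average case analysis of partial pivoting by Huang and Tikhomirov [7] concerns Gaussian matrices, not the Krylov matrices of a given system.

Our approach rests on the fact that the pivoted basis is the same for all the matrices $C-zI$. This basis can be very ill conditioned in only a few directions, and a few directions can spoil only a few values of $z$.

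In Section 2 we describe the methods. In Section 3 we prove that the losses at any $m$ shifts, *multiplied together*, grow at most like $(m+1)^k$, if a delay of $m-1$ steps is allowed. No assumption is made on the spectrum, on normality, or on the initial vector. It follows that the loss is subexponential for almost all shifts. In Section 4 we carry the bounds of [16] over to CMRH after a small random shift, and to a variant of CMRH without any shift, in both cases with an arbitrarily small loss in the rate. Finally, in Section 5, we show that CMRH itself can stagnate almost until termination on well conditioned symmetric positive definite systems. We also show that our count of the exceptional shifts, and the exponent in our subexponential factor, are correct up to logarithms.

All results assume exact arithmetic. Except in Theorem 4.3, the upper bounds for MMPE refer to the best approximation obtained up to step $k$, since an individual approximation need not exist.

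## 2. MMPE with pivoting and CMRH

### 2.1. *The pivoted basis*

Let $\boldsymbol B$ be a normed space over $\mathbb C$, let $A$ be a bounded linear operator on $\boldsymbol B$, and put $C=I-A$. Let $x_{j+1}=Ax_j+b$, $u_j=x_{j+1}-x_j$, and $u=u_0=b-Cx_0\ne0$. Given linear functionals $Q_0,Q_1,\dots$, MMPE produces $s_k=\sum_{j=0}^k\gamma_jx_j$, where

$$\sum_{j=0}^k\gamma_j=1,\qquad \sum_{j=0}^k\gamma_jQ_i(u_j)=0,\quad 0\le i\le k-1. \tag{2.1}$$

The residual is $b-Cs_k=\sum\gamma_ju_j=p(C)u$, with $p(\lambda)=\sum\gamma_j(1-\lambda)^j$ and $p(0)=1$; see [16, Section 2].

Let $W_j=\operatorname{span}\{u,Cu,\dots,C^ju\}$. Let $k_0\le\infty$ be the degree of the minimal polynomial of $C$ with respect to $u$. The methods terminate at step $k_0$, and we assume throughout that $k<k_0$.

By a *pivoted basis* we mean vectors $l_j=\phi_j(C)u$, with $\deg\phi_j=j$, together with functionals $Q_i$ of norm at most 1, such that

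$$Q_i(l_j)=0\ \ (i<j),\qquad Q_j(l_j)=1,\qquad |Q_i(l_j)|\le1\ \ (i>j). \tag{2.2}$$

We put $\tau_k=\max_{j\le k}\|l_j\|$. By (2.2), only the zero vector of $W_j$ is annihilated by $Q_0,\dots,Q_j$, and $l_j$ is determined up to a scalar by $Q_0,\dots,Q_{j-1}$. Two cases are of interest.

(1) *Partial pivoting.* Here $\boldsymbol B=\mathbb C^N$. The vector $l_j$ is scaled so that an entry of largest modulus equals 1. The position of this entry is the $j$th pivot, and $Q_j$ is the corresponding coordinate. Then $\tau_k=1$ in the maximum norm, and $\tau_k\le\sqrt N$ in the Euclidean norm.

(2) *Norming functionals.* In any normed space, scale $l_j$ to have norm 1, and choose $Q_j$ of norm 1 with $Q_j(l_j)=1$. Then $\tau_k=1$.

### 2.2. *Residuals for shifted systems*

Consider the systems

$$(C-zI)y=u,\qquad z\in\mathbb C. \tag{2.3}$$

For $z=0$, $x_0+y$ solves $Cx=b$. The residuals of the vectors $y\in W_{k-1}$ are exactly the vectors $p(C)u$ with $\deg p\le k$ and $p(z)=1$. The smallest possible residual norm is thus

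$$R_k(z)=\min\{\|p(C)u\|:\ \deg p\le k,\ p(z)=1\}>0. \tag{2.4}$$

In an inner product space this is the residual norm of RRE and GMRES.

MMPE has the residual

$$r_k^{\rm M}(z)=l_k/\phi_k(z), \tag{2.5}$$

and it exists if and only if $\phi_k(z)\ne0$. Otherwise we put $\|r_k^{\rm M}(z)\|=\infty$.

CMRH selects the residual $\sum_{j\le k}c_jl_j$ for which $\|c\|_2$ is least, subject to $\sum c_j\phi_j(z)=1$. The least value of $\|c\|_2$ and the residual are

$$\eta_k(z)=\Big(\sum_{j=0}^k|\phi_j(z)|^2\Big)^{-1/2},\qquad r_k^{\rm H}(z)=\eta_k(z)^2\sum_{j=0}^k\overline{\phi_j(z)}\,l_j. \tag{2.6}$$

We treat the two methods together by setting

$$\rho_k(z)=\max\Big\{\|r_k^{\rm H}(z)\|,\ \min_{j\le k}\|r_j^{\rm M}(z)\|\Big\}. \tag{2.7}$$

Both quantities in the braces are at least $R_k(z)$. From (2.5), (2.6), and the Cauchy–Schwarz inequality,

$$\rho_k(z)\le\tau_k\sqrt{k+1}\;\eta_k(z). \tag{2.8}$$

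## 3. Comparison with the minimal residual

For a matrix $X$ with $m$ columns and at least $m$ rows, put $\operatorname{vol}X=\det(X^*X)^{1/2}$, and put $\operatorname{vol}X^*=\operatorname{vol}X$. By the Cauchy–Binet formula, $(\operatorname{vol}X)^2$ is the sum of the squared moduli of the minors of order $m$. By Hadamard's inequality, $\operatorname{vol}X$ is at most the product of the Euclidean norms of the columns.

**Lemma 3.1.** *Let $L$ be a unit lower triangular matrix of order $n$ whose entries have modulus at most 1. Then every minor of order $m$ of $L^{-1}$ has modulus at most $(m+1)^{n-m}$.*

**Proof.** Since $\det L=1$, Jacobi's identity shows that such a minor equals $\pm\det L'$, where $L'$ arises from $L$ by deleting $m$ rows and $m$ columns. Row $i$ of $L'$ comes from a row of $L$ of index at most $i+m$. Column $j$ of $L'$ comes from a column of index at least $j$. Hence $L'_{ij}=0$ for $j>i+m$.

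A permutation $\sigma$ that contributes to $\det L'$ therefore satisfies $\sigma(i)\le i+m$ for all $i$. Once $\sigma(1),\dots,\sigma(i-1)$ are chosen, at most $m+1$ values remain for $\sigma(i)$. Thus $\det L'$ has at most $(m+1)^{n-m}$ nonzero terms, each of modulus at most 1. □

**Lemma 3.2.** *Let $1\le m\le k+1$. Let $P_i=\sum_{j=0}^kD_{ji}\phi_j$, $1\le i\le m$, be polynomials, and put $D=(D_{ji})$. Then, for every $m\times(k+1)$ matrix $Y$,*

$$|\det(YD)|\le(m+1)^k(k+1)^{3m/2}\,\operatorname{vol}Y\,\prod_{i=1}^m\|P_i(C)u\|. \tag{3.1}$$

**Proof.** Let $L=(Q_i(l_j))_{i,j=0}^k$, which satisfies the conditions of Lemma 3.1, and let $X=LD$. Then $X_{ji}=Q_j(P_i(C)u)$. Column $i$ of $X$ therefore has Euclidean norm at most $\sqrt{k+1}\,\|P_i(C)u\|$.

Let $I$ and $J$ run over the index sets of size $m$. The Cauchy–Binet formula, Lemma 3.1, and the Cauchy–Schwarz inequality give

$$|\det(YL^{-1}X)|\le(m+1)^k\sum_I|\det Y_I|\sum_J|\det X_J|\le(m+1)^k\binom{k+1}{m}\operatorname{vol}Y\operatorname{vol}X.$$

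The result follows from $\binom{k+1}m\le(k+1)^m$ and Hadamard's inequality. □

We can now state the main result of this section. Define

$$\Lambda_{k,m}=\tau_k\,(k+1)^2\,(m+1)^{k/m}. \tag{3.2}$$

**Theorem 3.3.** *Let $1\le m\le k+1$, let $z_1,\dots,z_m$ be distinct complex numbers, and let $\psi_i(\lambda)=\prod_{j\ne i}(\lambda-z_j)/(z_i-z_j)$. Then, for every pivoted basis,*

$$\prod_{i=1}^m\frac{\rho_k(z_i)}{R_{k-m+1}(z_i)}\le\Lambda_{k,m}^m\prod_{i=1}^m\|\psi_i(C)\|. \tag{3.3}$$

**Proof.** Let $p_i$ be a polynomial that attains $R_{k-m+1}(z_i)$, and put $P_i=\psi_ip_i$. Then $\deg P_i\le k$, $P_i(z_j)=\delta_{ij}$, and

$$\|P_i(C)u\|\le\|\psi_i(C)\|\,R_{k-m+1}(z_i).$$

Let row $i$ of $Y$ be $(\phi_0(z_i),\dots,\phi_k(z_i))$. Then $YD$ is the identity matrix, and $\operatorname{vol}Y\le\prod_i\eta_k(z_i)^{-1}$. Lemma 3.2 gives

$$\prod_i\eta_k(z_i)\le(m+1)^k(k+1)^{3m/2}\prod_i\|\psi_i(C)\|\,R_{k-m+1}(z_i).$$

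Combining this with (2.8), we obtain (3.3). □

For $m=1$ this is a bound of the known type, with the factor $2^k$. The gain for larger $m$ comes from the fact that $(m+1)^{1/m}\to1$.

**Theorem 3.4.** *Let $1\le m\le k+1$ and $d,\delta>0$. There are at most $m-1$ open discs of radius $\delta$ such that every $z$ outside them with $\|C-zI\|\le d$ satisfies*

$$\rho_k(z)\le\Lambda_{k,m}\,(d/\delta)^{m-1}R_{k-m+1}(z). \tag{3.4}$$

**Proof.** Let $E$ be the set of those $z$ with $\|C-zI\|\le d$ that violate (3.4). Suppose that $E$ contains $m$ points at mutual distances at least $\delta$. For these points $\|\psi_i(C)\|\le(d/\delta)^{m-1}$, and (3.3) is contradicted. A maximal subset of $E$ with mutual distances at least $\delta$ therefore has at most $m-1$ points. The discs of radius $\delta$ about these points cover $E$. □

The discs may depend on $k$. Taking $m=\lceil\sqrt k\rceil$ and $\delta=d/k^2$, with $k\ge2$, we obtain

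$$\rho_k(z)\le\tau_k\,e^{O(\sqrt k\log k)}\,R_{k-\lceil\sqrt k\rceil+1}(z) \tag{3.5}$$

outside discs whose radii add up to at most $d\,k^{-3/2}$. The implied constant is absolute.

The next result is in the spirit of the theorems on convergence of Padé approximants outside small sets [10]. It places no restriction on the spectrum.

**Theorem 3.5.** *Let $k_0=\infty$ and $\tau_k^{1/k}\to1$. (The latter always holds for norming functionals.)*

(a) *For all $z$ outside a set of Hausdorff dimension zero,*

$$\limsup_{k\to\infty}\rho_k(z)^{1/k}=\limsup_{k\to\infty}R_k(z)^{1/k}, \tag{3.6}$$

*and the same is true of the lower limits.*

(b) *If $\mu>1$ and $\mu^m\ge m+1$, then at most $m-1$ points $z$ satisfy*

$$\liminf_{k\to\infty}\rho_k(z)^{1/k}>\mu\limsup_{k\to\infty}R_k(z)^{1/k}.$$

**Proof.** Fix positive integers $m$ and $d$, and apply Theorem 3.4 for each $k$ with $\delta=e^{-\sqrt k}$. We have $\sum_ke^{-s\sqrt k}<\infty$ for every $s>0$. Hence the points that lie in the discs for infinitely many $k$ form a set of Hausdorff dimension zero. So does the union of these sets over $m$ and $d$.

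Outside this union, (3.4) bounds the upper and lower limits of $\rho_k(z)^{1/k}$ by $(m+1)^{1/m}$ times those of $R_k(z)^{1/k}$, for every $m$. Since $\rho_k\ge R_k$, (a) follows on letting $m\to\infty$.

If $m$ points satisfied the inequality in (b), then taking $k$th roots in (3.3) and letting $k\to\infty$ would give a contradiction. □

## 4. Error bounds

### 4.1. *CMRH and MMPE after a small shift*

In this subsection $\boldsymbol B$ is the Euclidean space $\mathbb C^N$, with partial pivoting. Let

$$\Gamma_j(z)=\min\{\|p(C)\|:\ \deg p\le j,\ p(z)=1\}.$$

The error analysis of [16, Section 4] is based on $\Gamma_j(0)$. Assume that, on a set $Z\subset\mathbb C$,

$$\|C-zI\|\le d,\qquad\Gamma_j(z)\le M\theta^j,\quad j=0,1,\dots, \tag{4.1}$$

where $0<\theta<1$.

For example, let $Z=[-\sigma,0]$ and $d=\|C\|+\sigma$. If the hermitian part of $C$ is at least $\mu I$, with $0<\mu<\|C\|$, then (4.1) holds with $M=1$ and $\theta=(1-\mu^2/\|C\|^2)^{1/2}$; see [5] and [16, (4.45)]. If $C$ is hermitian positive definite with condition number $\kappa>1$, it holds with $M=2$ and $\theta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. In both cases a shift $z\le0$ can only improve the constants.

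**Theorem 4.1.** *Assume (4.1). Let $0<\varepsilon<1$, and let $m$ be an integer with $(m+1)^{1/m}\le\theta^{-\varepsilon}$.*

(a) *For each $k\ge m-1$ and $\delta>0$, all $z\in Z$ outside at most $m-1$ discs of radius $\delta$ satisfy*

$$\rho_k(z)\le M\sqrt N\,(k+1)^2\Big(\frac d{\theta\delta}\Big)^{m-1}\theta^{(1-\varepsilon)k-j}R_j(z),\qquad0\le j\le k-m+1. \tag{4.2}$$

(b) *Let $z$ be uniformly distributed on a real interval of length $\sigma$ contained in $Z$, and let $0<\beta<1$. With probability at least $1-\beta$, simultaneously for all $k$ and all $0\le j\le k-m+1$,*

$$\rho_k(z)\le M\sqrt N\,(k+1)^{2m}\Big(\frac{2md}{\theta\beta\sigma}\Big)^{m-1}\theta^{(1-\varepsilon)k-j}R_j(z). \tag{4.3}$$

**Proof.** Multiplying extremal polynomials, we have $R_{k-m+1}(z)\le\Gamma_{k-m+1-j}(z)R_j(z)$. Substituting this and (4.1) in (3.4), we obtain (a).

For (b), use (a) with $\delta=\beta\sigma/(2m(k+1)^2)$. If $m=1$ there are no discs. Otherwise $k\ge1$, and the probability that $z$ lies in one of the discs is at most $\beta\sum_{k\ge1}(k+1)^{-2}<\beta$. □

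Note that $m$ depends only on $\theta$ and $\varepsilon$. On the event in (b), the residual norm that GMRES attains in $j$ steps on the shifted system is attained by CMRH within

$$\frac j{1-\varepsilon}+O\Big(\log\frac{4MN(j+1)d}{\beta\sigma}\Big) \tag{4.4}$$

steps, the implied constant depending only on $\theta$ and $\varepsilon$. This is a smoothed analysis in the sense of Spielman and Teng [19]. The perturbation consists of a single random number, and it leaves the pivots and the basis unchanged.

### 4.2. *A variant without exceptional shifts*

We return to a general $\boldsymbol B$ and take $z=0$. Suppose that $C$ has a bounded inverse, and put $\kappa=\|C\|\,\|C^{-1}\|$.

For $0\le i\le k$, consider the polynomials $p$ with $\deg p\le k-i$ and $p(0)=1$. Choose the one for which the coordinate vector of $C^ip(C)u$ in the basis $l_0,\dots,l_k$ has the least Euclidean norm. Denote this norm by $\eta_k^{[i]}$, and the residual $p(C)u$ by $r_k^{[i]}$.

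For $i=0$ this is CMRH. Minimization of a power of $C$ times the residual was used by Sidi [17] for a different purpose, the solution of singular systems. The least squares problems here involve only the Hessenberg matrix that expresses $Cl_j$ in terms of $l_0,\dots,l_{j+1}$. They require no further products with $C$ and no inner products in $\boldsymbol B$. In contrast to the sketched CMRH of [13], nothing is random.

**Theorem 4.2.** *For every boundedly invertible $C$, every pivoted basis, and $1\le m\le k+1$,*

$$\min_{0\le i<m}\|r_k^{[i]}\|\le\Lambda_{k,m}\,\kappa^{(m-1)/2}R_{k-m+1}(0). \tag{4.5}$$

**Proof.** Let $Y$ have the rows $y_i=(\phi_j^{(i)}(0)/i!)_{j=0}^k$, $0\le i<m$. Then $y_ic$ is the coefficient of $\lambda^i$ in $\sum c_j\phi_j(\lambda)$. Hence

$$\eta_k^{[i]}=\min\{\|c\|_2:\ y_0c=\dots=y_{i-1}c=0,\ y_ic=1\}.$$

This is the reciprocal of the distance from $y_i$ to the span of $y_0,\dots,y_{i-1}$. Consequently $\prod_{i<m}\eta_k^{[i]}=1/\operatorname{vol}Y$.

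Let $p$ attain $R=R_{k-m+1}(0)$, and apply Lemma 3.2 to the polynomials $\lambda^ip(\lambda)$, $0\le i<m$. The matrix $YD$ is unit triangular, so

$$\prod_{i<m}\eta_k^{[i]}\le(m+1)^k(k+1)^{3m/2}\|C\|^{m(m-1)/2}R^m.$$

On the other hand, $\|r_k^{[i]}\|\le\|C^{-1}\|^i\,\tau_k\sqrt{k+1}\,\eta_k^{[i]}$. Multiplying these inequalities and taking the $m$th root, we obtain (4.5). □

Thus every bound for the residual of RRE with convergence factor $\theta$ yields one for the best of these $m$ approximations, with factor $(m+1)^{1/m}\theta$.

### 4.3. *MMPE compared with MPE*

On average over steps and shifts, no delay is needed.

**Theorem 4.3.** *Let $\boldsymbol B$ be the Euclidean space $\mathbb C^N$, with partial pivoting, and let $r_j^{\rm P}(z)$ be the residual of MPE for (2.3). Let $\omega$ be normalized arc length on a circle that encloses the numerical range of $C$. Then*

$$\frac1{k+1}\sum_{j=0}^k\int\log\frac{\|r_j^{\rm M}(z)\|}{\|r_j^{\rm P}(z)\|}\,{\rm d}\omega(z)\le\log\sqrt N. \tag{4.6}$$

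**Proof.** Let $w_j=\pi_j(C)u$, with $\deg\pi_j=j$, be the orthonormal Arnoldi basis. By [16, Theorem 2.3], $r_j^{\rm P}(z)=w_j/\pi_j(z)$. The zeros of $\pi_j$ are Ritz values, and so lie inside the circle.

Let $1/h_j$ and $1/a_j$ be the moduli of the leading coefficients of $\phi_j$ and $\pi_j$, and let $t$ be the radius of the circle. Jensen's formula gives

$$\int\log|\pi_j|\,{\rm d}\omega=\log(t^j/a_j),\qquad\int\log|\phi_j|\,{\rm d}\omega\ge\log(t^j/h_j).$$

The $j$th integral in (4.6) is therefore at most $\log(\sqrt N\,h_j/a_j)$.

We now compare determinants, as is done for discrete Leja points [1]. The matrix $(u\,|\,Cu\,|\cdots|\,C^ku)$ has volume $\prod a_j$, and its minor in the pivot rows has modulus $\prod h_j$. Hence $\prod h_j\le\prod a_j$, and (4.6) follows. □

## 5. Stagnation and sharpness of the bounds

In this section $C$ and $u$ are real, the norm is Euclidean unless otherwise indicated, and partial pivoting is used. Replacing $C$ and $u$ by $UCU^{\rm T}$ and $Uu$, with $U$ orthogonal, does not change $R_k(z)$. We call the result the *transformed system*.

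Let $w_j=\pi_j(C)u$ be the real Arnoldi basis. Any orthonormal vectors $v_0,\dots,v_k$ can be written as $v_j=Uw_j$. The pivoted basis of the transformed system depends only on the spaces $V_j=\operatorname{span}\{v_0,\dots,v_j\}$ and on the way ties are broken. By (2.4), the functional $p(UCU^{\rm T})Uu\mapsto p(z)$ has norm $1/R_j(z)$ on the complex span of $v_0,\dots,v_j$. Equivalently,

$$R_j(z)^{-2}=\sum_{i=0}^j|\pi_i(z)|^2. \tag{5.1}$$

### 5.1. *Chains*

Our building block comes from Wilkinson's example of large growth under partial pivoting [20]. Fix $0<\gamma<1$. A *chain of length $n\ge0$* consists of $n+1$ coordinates, with unit vectors $e_0,\dots,e_n$, and the vectors

$$h_s=e_s-\gamma\sum_{s<s'\le n}e_{s'},\qquad0\le s<n. \tag{5.2}$$

We call $e_n$ the *end* of the chain. Within these coordinates, the orthogonal complement of the $h_s$ is spanned by the vector $y$ with $y_n=1$ and $y_s=\gamma(1+\gamma)^{n-1-s}$ for $s<n$. Therefore

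$$\operatorname{dist}(e_n,\operatorname{span}\{h_s\})=1/\nu,\qquad\nu=\|y\|\ge\tfrac12\gamma(1+\gamma)^n. \tag{5.3}$$

### 5.2. *Stagnation at prescribed shifts*

**Theorem 5.1.** *Let $m\ge1$, $2^{-1/(8m)}<\theta<1$, $0<\alpha\le1$, and $0<\varepsilon<1$. There is a constant $c=c(m,\theta,\alpha,\varepsilon)$ with the following property. Let $C$ be real of order $N$, let $u$ and $z_1,\dots,z_m$ be real, and let $1\le K<k_0$ and $K\le N-m\log_2N-c$. Suppose that*

$$R_k(z_i)\ge\alpha\theta^k\|u\|,\qquad0\le k\le K,\quad1\le i\le m. \tag{5.4}$$

*Then there is an orthogonal $U$ such that, for the transformed system, however ties are broken,*

$$\|r_k^{\rm H}(z_i)\|\ge(1-\varepsilon)\|u\|,\qquad\|r_k^{\rm M}(z_i)\|_\infty\ge\varepsilon^{-1/2}\|Uu\|_\infty \tag{5.5}$$

*for $1\le k\le K$ and $1\le i\le m$.*

**Proof.** We may take $\|u\|=1$. Put $a_j=(\pi_j(z_1),\dots,\pi_j(z_m))^{\rm T}$ for $j\le K$, and $a_j=0$ for $j>K$. By (5.1) and (5.4), the matrices

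$$G_t=\sum_{j=1}^{2mt}a_ja_j^{\rm T}\quad\text{satisfy}\quad\|G_t\|\le m\alpha^{-2}\theta^{-4mt}. \tag{5.6}$$

We shall construct orthonormal vectors $v_j$, and a linear map $F$ from their span to $\mathbb R^m$ with $Fv_j=a_j$. If $Uw_j=v_j$ for $j\le K$, then

$$Fl_j=(\phi_j(z_1),\dots,\phi_j(z_m))^{\rm T},\qquad j\le K. \tag{5.7}$$

The aim is to make $\sum_{j\ge1}\|Fl_j\|^2$ bounded independently of $K$. The construction proceeds in phases. In each phase, chains built earlier hide the progress of GMRES, while longer chains are built for the next phase.

*Step 1: the subspaces.* Choose $\gamma\in(0,1)$ so that $q=\theta^{-8m}/(1+\gamma)<1$. Divide the indices $j\ge1$ into $T=\lceil K/(2m)\rceil$ consecutive blocks of length $2m$. Put $J=\lceil\log_2T\rceil$, $T_{-1}=0$, and $T_i=\min(2^i,T)$ for $0\le i\le J$. Phase $i$ consists of the $b_i=T_i-T_{i-1}$ blocks $t$ with $T_{i-1}<t\le T_i$. Put also $b_{-1}=b_{J+1}=0$.

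Reserve $n_0$ coordinates, with $n_0$ to be fixed in Step 4. Let $v_0$ equal $n_0^{-1/2}$ on these coordinates and zero elsewhere, and put $Fv_0=a_0$.

From the other coordinates form disjoint *compartments*, numbered $0,\dots,J+1$. Compartment $i$ consists of $m$ chains of length $b_{i-1}$ and $mb_i$ spare coordinates. Let $\nu_i$ be the number $\nu$ of (5.3) for its chains. Let $E_i\xi$ be the vector that carries the entries of $\xi\in\mathbb R^m$ on the $m$ ends of these chains.

For $i\le J$ define $\beta_i>0$ by

$$\beta_i^2\nu_i^2=2m\alpha^{-2}\theta^{-4m2^i}. \tag{5.8}$$

For these $i$ we have $2b_{i-1}\ge2^{i-1}-1$, so that (5.3) gives

$$\beta_i^2\le16\,m\,\alpha^{-2}\gamma^{-2}q^{2^{i-1}}. \tag{5.9}$$

In each block of phase $i$ we introduce $2m$ vectors:

(i) the next vector $h_s$ of each of the $m$ chains of compartment $i+1$, on which we put $Fh_s=0$;

(ii) $m$ *active* vectors $g=E_i\xi+f$, where $f$ is the unit vector of an unused spare coordinate of compartment $i$, on which we put $Fg=\beta_i\xi$.

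The vectors $\xi$ are chosen in Step 2. For any choice, all the vectors introduced are linearly independent, so $F$ is well defined. Let $X_t$ be the span of those introduced in blocks $1,\dots,t$, with $X_0=\{0\}$. Note that

$$Fx=\beta_iE_i^{\rm T}x\quad\text{if $x$ is a combination of active vectors of compartment $i$.} \tag{5.10}$$

*Step 2: matching the given system.* For a subspace $X$, put $G(X)=\sum(Fx)(Fx)^{\rm T}$, the sum being over an orthonormal basis of $X$. This does not depend on the basis, and it is additive over orthogonal sums. We show that the $\xi$ can be chosen so that $G(X_t)=G_t$ for all $t$.

Let $t$ belong to phase $i$. The space $X_t$ is the orthogonal sum of its parts in the different compartments. Compartment $i+1$ contributes nothing to $G(X_t)$. By induction, the compartments before $i$ contribute $G_{T_{i-1}}$.

In compartment $i$ all chain vectors are already present. Let $\Xi$ have as columns the vectors $\xi$ used there up to block $t$, and put $S_t=\Xi\Xi^{\rm T}$. Project the active vectors onto the orthogonal complement of the chain vectors. By (5.3), the projections have Gram matrix $I+\nu_i^{-2}\Xi^{\rm T}\Xi$. Their images under $F$ are the columns of $\beta_i\Xi$. The contribution of compartment $i$ is therefore

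$$\beta_i^2\,\Xi(I+\nu_i^{-2}\Xi^{\rm T}\Xi)^{-1}\Xi^{\rm T}=\beta_i^2\nu_i^2\big[I-(I+\nu_i^{-2}S_t)^{-1}\big].$$

This equals $\Delta_t=G_t-G_{T_{i-1}}$ provided that

$$S_t=\nu_i^2\Big[\big(I-\beta_i^{-2}\nu_i^{-2}\Delta_t\big)^{-1}-I\Big]. \tag{5.11}$$

By (5.6) and (5.8), $0\le\beta_i^{-2}\nu_i^{-2}\Delta_t\le\frac12I$. The matrices $\Delta_t$ are nondecreasing in $t$, and inversion reverses the order of positive definite matrices. Hence the right hand side of (5.11) is nondecreasing, and it vanishes for $t=T_{i-1}$. Each of its increments is positive semidefinite of order $m$, and so is a sum of $m$ matrices $\xi\xi^{\rm T}$. This supplies the vectors $\xi$ for block $t$.

The orthogonal complement of $X_{t-1}$ in $X_t$ has dimension $2m$. In an orthonormal basis of this complement, $F$ is represented by an $m\times2m$ matrix $M_1$ with $M_1M_1^{\rm T}=G_t-G_{t-1}$. The matrix $M_2$ whose columns are the $a_j$ of block $t$ satisfies the same equation. Thus $M_2=M_1O$ for some orthogonal $O$. Changing the basis by $O$, we obtain orthonormal vectors $v_j$ with $Fv_j=a_j$ for $j$ in block $t$. In particular, $V_{2mt}=\operatorname{span}\{v_0\}+X_t$.

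*Step 3: the pivots.* The pivot of $l_0$ is one of the reserved coordinates. Hence, for $j\ge1$, $l_j$ has no component along $v_0$ and vanishes on all the reserved coordinates.

We claim that, after the block in which the vector $h_s$ of a chain is introduced, the pivots in that chain are exactly its coordinates $0,\dots,s$. Before its first vector is introduced a chain contains no pivot, since all earlier vectors vanish on it.

Suppose that the claim holds for the blocks before $t$, where $t$ belongs to phase $i$. Let $j$ belong to block $t$. Then $l_j\in X_t$, and $l_j$ vanishes at all pivots chosen before block $t$. We examine its parts.

Its part in any compartment before $i$ belongs to $V_{2m(t-1)}$ and vanishes at all these pivots. This part is therefore zero.

In each chain of compartment $i$, all coordinates other than the end are pivots, and the active vectors vanish on them. By the triangular form of (5.2), the coefficients of the chain vectors are zero. So the part of $l_j$ in compartment $i$ is a combination of active vectors.

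For the same reason, the part of $l_j$ in a chain of compartment $i+1$ is a multiple of the newly introduced $h_s$.

Since $\gamma<1$, a pivot of block $t$ that falls in a chain of compartment $i+1$ must therefore be its coordinate $s$. Some pivot of block $t$ does fall in that chain. Otherwise the nonzero vector $h_s\in V_{2mt}$ would vanish at the pivots of all of $l_0,\dots,l_{2mt}$. This proves the claim.

The description of $l_j$ just given, together with (5.10) and $\|l_j\|_\infty=1$, shows that $\|Fl_j\|^2\le m\beta_i^2$ throughout phase $i$. By (5.9),

$$\sum_{j=1}^{2mT}\|Fl_j\|^2\le32\,m^3\alpha^{-2}\gamma^{-2}\sum_{i=0}^\infty2^iq^{2^{i-1}}\equiv S<\infty. \tag{5.12}$$

The constant $S$ depends only on $m$, $\theta$, and $\alpha$.

*Step 4: the residuals.* Take $n_0=\lceil S/\varepsilon\rceil$. The number of coordinates used is

$$n_0+2mT+m(J+2)\le K+m\log_2N+n_0+5m,$$

so $c=n_0+5m$ suffices.

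We have $Uu=v_0$, $l_0=\sqrt{n_0}\,v_0$, and $\phi_0=\sqrt{n_0}$. By (2.6), the restriction of $r_k^{\rm H}(z_i)$ to the reserved coordinates is $n_0\eta_k(z_i)^2v_0$. By (5.7) and (5.12), its norm is at least $n_0/(n_0+S)\ge1-\varepsilon$. Finally, for $k\ge1$,

$$\|r_k^{\rm M}(z_i)\|_\infty=1/|\phi_k(z_i)|\ge S^{-1/2}\ge(\varepsilon n_0)^{-1/2}=\varepsilon^{-1/2}\|Uu\|_\infty.$$

This completes the proof. □

**Example.** Let $0<\theta<1$. Let $C$ be the tridiagonal matrix of order $N$ with $\theta+\theta^{-1}$ on the diagonal and $-1$ next to it, and let $u$ be the first unit vector. Then $k_0=N$, and $C$ is symmetric positive definite with condition number less than $(1+\theta)^2/(1-\theta)^2$.

For $z\le0$ define $\theta_z\in(0,\theta]$ by $\theta_z+\theta_z^{-1}=\theta+\theta^{-1}-z$. The three-term recursion gives $\pi_j(z)=\theta_z^{-j}(1-\theta_z^{2j+2})/(1-\theta_z^2)$. Hence, by (5.1),

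$$(1-\theta^2)^{3/2}\theta_z^k\le R_k(z)\le\theta_z^k,\qquad k<N. \tag{5.13}$$

Take $\theta=0.92>2^{-1/8}$, $m=1$, $z_1=0$, and $\varepsilon=0.01$. The transformed matrix is symmetric positive definite with condition number less than 576. The residual norm of GMRES is at most $0.92^k$. That of CMRH is at least $0.99$ for all $k\le N-\log_2N-c$, where $c$ is an absolute constant. Thus no geometric bound that depends only on the condition number, such as [16, (4.36)], holds for CMRH or for MMPE with pivoting, even if a factor polynomial in $k$ and $N$ is allowed.

The same example tests our count of exceptional shifts. Put $g=\log(1/\theta)$. If $m<(\log2)/(8g)$, Theorem 5.1 produces stagnation, for all large $N$, at any $m$ fixed negative shifts sufficiently close to 0. By Theorem 3.3 this is impossible once $(m+1)\theta^m<1$. As $g\to0$, the latter inequality first holds at $m\sim g^{-1}\log g^{-1}$. The two counts differ only by a factor of order $\log g^{-1}$.

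### 5.3. *A delay that affects all shifts*

We finally show that the factor in (3.5) cannot be replaced by a polynomial if the delay is also dropped.

**Theorem 5.2.** *Let $C$ and $u$ be real, and let $k+1=m(n+1)$ with $m,n\ge1$. There is an orthogonal $U$ such that, for the transformed system,*

$$\|r_k^{\rm H}(z)\|\ge\tfrac12R_{k-m}(z),\qquad\min_{j\le k}\|r_j^{\rm M}(z)\|\ge\tfrac12R_{k-m}(z) \tag{5.14}$$

*for every $z\in\mathbb C$ with $16\sqrt k\,R_{k-m}(z)\le(3/2)^nR_k(z)$.*

**Proof.** Take $m$ disjoint chains of length $n$, with $\gamma=\frac12$. List all their vectors $h_s$, chain by chain, and then their $m$ ends. Let $v_0,\dots,v_k$ be obtained by orthonormalizing this list. Each listed vector has a unique entry of largest modulus, equal to 1, and vanishes at the earlier pivots. The list is therefore the pivoted basis.

By (5.3), the condition on $z$ implies $\nu R_k(z)\ge4\sqrt k\,R_{k-m}(z)$. Let $r=\sum c_jl_j$ be any residual for the shift $z$. Its component orthogonal to $V_{k-m}$ has norm at most $\|c\|_2/\nu$. Applying the functional described before (5.1) to the two components of $r$, we obtain

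$$1\le\frac{\|r\|}{R_{k-m}(z)}+\frac{\|c\|_2}{\nu R_k(z)}\le\frac{\|r\|+\|c\|_2/(4\sqrt k)}{R_{k-m}(z)}. \tag{5.15}$$

For MMPE only one $c_j$ is nonzero, so $\|c\|_2\le\|r\|$, and the second inequality in (5.14) follows.

For CMRH it suffices to show that $\|c\|_2\le2\sqrt k\,R_{k-m}(z)$. Let $x=\sum c_s'h_s$ in one chain, and put $\sigma_s=c_0'+\dots+c_s'$ and $\sigma_{-1}=0$. Then

$$\sigma_{n-1}=-x_n/\gamma,\qquad\sigma_{s-1}=\frac{\sigma_s-x_s}{1+\gamma},\qquad c_s'=x_s+\gamma\sigma_{s-1}.$$

Backward induction gives $|\sigma_s|\le\|x\|_\infty/\gamma$, and hence $|c_s'|\le2\|x\|_\infty$. The minimal residual of step $k-m$ thus has at most $k$ nonzero coordinates in the pivoted basis, each of modulus at most $2R_{k-m}(z)$. Since CMRH minimizes $\|c\|_2$, the required bound follows. □

In the Example, with $\theta$ fixed, take $n$ to be a sufficiently large constant multiple of $m$. By (5.13), the condition of Theorem 5.2 then holds for all $z\in[-1,0]$. For such $k$, sufficiently large and less than $N$, both methods lose a factor $e^{c'\sqrt k}$ against $R_k(z)$ on the whole interval, with $c'>0$ independent of $k$ and $N$. On the other hand, (3.5) and (5.13) bound the loss by $\sqrt N\,e^{O(\sqrt k\log k)}$ on all but a vanishing fraction of this interval.

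## Note

The results above do not locate the exact value of $\theta$ at which stagnation at a single shift becomes possible. By Theorem 3.3 with $m=1$ and Theorem 5.1, it lies between $\frac12$ and $2^{-1/8}$. We have also not removed the two logarithmic gaps of Section 5, nor considered rounding errors or cycling.
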